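# A Short Proof of the Near Linear Query Lower Bound for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Rubinstein (ICML 2025) proved that estimating the best value of $k$ out of $n$ elements under a monotone submodular function, to within a factor $\alpha$, takes $\Omega(\alpha^{11}n/\log^2 n)$ value queries whenever $k\le O(\alpha^2 n)$. Their proof uses multi-party communication complexity, a direct-sum argument and a distributed strong data processing inequality. We give a short, self-contained proof that uses none of these. It plants heavy elements in Gaussian noise and applies $e^z\ge 1+z$ to one likelihood ratio. The bound improves to $\Omega(\alpha^5 n/\log n)$. The same argument improves their bound for finding a good subset under an additive function.

## 1. Introduction

We study how many value queries are needed to approximate $\max_{|S|\le k}f(S)$, where $f$ is a monotone submodular function on $n$ elements. For fixed $\epsilon>0$, $O(n)$ queries give a $(1-1/e-\epsilon)$-approximation (Mirzasoleiman et al., 2015; Li et al., 2022). Kuhnle (2021) and Li et al. (2022) showed that any constant factor costs $\Omega(n/k)$ queries, and Li et al. also obtained $\Omega(n/\log n)$ when $k=\Theta(n)$.

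Peng & Rubinstein (2025, Theorem 3.9) then proved a lower bound of $\Omega(n/\log^2 n)$ for every $k=o(n)$, even for algorithms that only report a value. We give an elementary proof of their theorem and save a logarithmic factor.

**Theorem** (Submodular: informal version of Theorem 3.5)**.** *For every $k=o(n)$, a randomized algorithm needs $\Omega(n/\log n)$ queries to estimate the optimal value of a monotone submodular function within any constant factor.*

Their lower bound for additive functions (their Theorem 3.7) follows along the way.

**Theorem** (Additive: informal version of Theorem 3.4)**.** *For every $k=o(n)$, a randomized algorithm needs $\Omega(n/\log n)$ queries to find a subset within any constant factor of optimal, even if the function is additive.*

**Additional related work** The arguments closest to ours come from adaptive sensing. Arias-Castro et al. (2013) showed that adaptive linear measurements cannot locate weak spikes in Gaussian noise. Davenport & Arias-Castro (2012) shortened the proof for a single spike. Price & Woodruff (2013) put the Gaussian noise in the input vector and orthonormalize the queries, as we do.

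For submodular maximization, recent papers treat quantum queries (Y. Jiang et al., 2026) and deterministic algorithms with ratio exactly $1-1/e$ (Z. Jiang et al., 2026). Both quote the $\Omega(n/\log^2 n)$ bound of Peng and Rubinstein. We know of no earlier proof of that bound other than the original.

### 1.1. Technique Overview

**Hiding heavy elements** Give every element a small positive weight perturbed by Gaussian noise, and add $1$ at each of $k$ random positions. A query to this additive function is a linear measurement, and we may take the $q$ measurements to be orthonormal. Their squared entries then sum to $q$, however adaptively they are chosen, so an average coordinate receives only $q/n$. Unless $q$ is nearly linear, this is too little to reveal whether that coordinate is heavy. We lose one logarithm because the noise must be small in all $n$ coordinates at once.

**From search to decision** Truncation turns the weights into two submodular functions with very different optima. They differ only on small sets of large weight, so an algorithm that tells them apart must find such a set.

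*Remark* 1.1 (Comparison with previous work). Three ideas come from Peng & Rubinstein (2025): planting heavy elements among noisy light ones, reducing to one planted element, and truncating at two levels. We make two changes.

First, their noise is a sum of bits held by $\Theta(\log n)$ parties. They simulate queries by a communication protocol, prove a direct-sum inequality for its information cost, and invoke the distributed data processing inequality of Braverman et al. (2016). With Gaussian noise, Lemma 3.3 replaces all of this. That lemma is a list version of the adaptive sensing bounds, and its Eq. (1) is the calculation in Davenport & Arias-Castro (2012, Lemma 1). They finish with Pinsker's inequality, whereas we use a pointwise change-of-measure bound.

Second, we apply the inner truncation to the whole weight of a set, and not only to its planted part. The reduction then works for every weight vector, and queries need not be split into pieces.

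**Organization of the paper** Section 2 fixes the model and lists the two textbook facts we use. Section 3 proves both theorems in full. Appendix A checks an optional remark on integer values.

## 2. Preliminary

**Notation** Let $[n]=\{1,\dots,n\}$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $\mathbf 1$ be the all-ones vector. For $w\in\mathbb R^n$, put $w(S)=\sum_{i\in S}w_i$. A *linear query* to $w$ names a vector $a\in\mathbb R^n$ and receives $\langle a,w\rangle$. In particular, $w(S)$ costs one linear query.

**Submodular maximization** A function $f:2^{[n]}\to\mathbb R_{\ge0}$ is monotone submodular if its marginals $f(S\cup\{i\})-f(S)$, for $i\notin S$, are nonnegative and do not increase as $S$ grows. A value query returns $f(S)$ exactly, for any $S\subseteq[n]$. We write $S^*$ for a maximizer of $f$ among sets of size at most $k$.

A randomized $q$-query algorithm draws a seed and then follows a measurable decision tree of depth at most $q$. It can therefore be run on any input, including one that violates its promise.

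**Fact 2.1.** *If $w\ge0$, then $S\mapsto w(S)$ is monotone submodular. Monotone submodular functions are closed under addition and under $f\mapsto\min\{f,c\}$ for a constant $c\ge0$.*

**Gaussian vectors** We need rotation invariance and the usual tail bound.

**Fact 2.2.** *Let $g$ be a standard Gaussian vector in a Euclidean space $V$, and let $a\in V$ be a unit vector. Then $\langle a,g\rangle\sim N(0,1)$, and $g-\langle a,g\rangle a$ is an independent standard Gaussian vector in $V\cap a^\perp$. Also, $\Pr[|\langle a,g\rangle|>t]\le2e^{-t^2/2}$ for $t\ge0$.*

## 3. Lower Bound for Submodular Maximization

Section 3.1 shows that heavy sets are hard to find with linear queries. Sections 3.2 and 3.3 each deduce one of our theorems from this.

### 3.1. Lower Bound for Linear Queries

**Definition 3.1** (Heavy set search). The parameters are integers $n,k\ge1$ and reals $s\ge k$ and $\beta\in(0,1)$. The input is a vector $w\in\mathbb R_{\ge0}^n$, accessed by linear queries, with the promise that some set of at most $k$ elements has weight at least $k$. The task is to output a *heavy set*, meaning a set $S$ with $|S|\le s$ and $w(S)\ge\beta k$.

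**Theorem 3.2.** *Let $s\le\beta n/20$. If a $q$-query algorithm solves heavy set search with probability at least $1/3$ on every input, then*
$$q\ \ge\ \frac{\beta^3k^2}{1280\,s^2}\cdot\frac{n}{\ln n}.$$

We begin with a single heavy element.

**Lemma 3.3** (One spike)**.** *Let $\mu>0$, let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $i^*\in[n]$ be uniform and independent of $g$. If an algorithm makes $q\le n$ linear queries to $g+\mu e_{i^*}$ and outputs a set $S$ of size at most $s$, then*
$$\Pr[i^*\in S]\le\frac{2s+\mu^2q}{n}.$$

*Proof.* Fix the seed. We may assume that the queries $a_1,\dots,a_q$ are orthonormal. Indeed, replace each query by its normalized component orthogonal to the earlier ones, or by any unit vector orthogonal to them if that component is zero. The original answers can be computed from the new answers $y=(y_1,\dots,y_q)$. Now $a_t$ is a function of $y_1,\dots,y_{t-1}$, and $S$ is a function of $y$.

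Run the algorithm on $g+v$ for a fixed vector $v$. By Fact 2.2 and induction on $t$, conditioned on $y_1,\dots,y_{t-1}$, the projection of $g$ onto $\{a_1,\dots,a_{t-1}\}^\perp$ is a standard Gaussian vector in that subspace. Hence $y_t$ has conditional law $N(\langle a_t,v\rangle,1)$, and $y$ has density
$$(2\pi)^{-q/2}\exp\Big(-\frac12\sum_{t=1}^q\big(y_t-\langle a_t,v\rangle\big)^2\Big).$$

Write $\Pr_i$ for probability when $v=\mu e_i$, and $\mathbb E_0$ for expectation when $v=0$. The first of these two densities divided by the second is $e^{z_i}$, where
$$z_i=\sum_{t=1}^q\Big(\mu\,a_{t,i}\,y_t-\frac{\mu^2}{2}a_{t,i}^2\Big).$$
When $v=0$, the answer $y_t$ has mean zero given the earlier answers, so $\mathbb E_0[a_{t,i}y_t]=0$. Each $a_t$ is a unit vector, and therefore
$$\mathbb E_0\sum_{i=1}^n z_i=-\frac{\mu^2q}{2}.\tag{1}$$

For all real $z$ we have $e^z\ge1+z$, and so also $e^z/2=e^{z-\ln2}\ge z$. Thus
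$$
\begin{aligned}
n-\frac12\sum_{i=1}^n\Pr\nolimits_i[i\in S]
&=\mathbb E_0\Big[\sum_{i\notin S}e^{z_i}+\sum_{i\in S}\frac{e^{z_i}}2\Big]\\
&\ge\mathbb E_0\Big[n-|S|+\sum_{i=1}^n z_i\Big]\ \ge\ n-s-\frac{\mu^2q}{2}.
\end{aligned}
$$
The equality holds because $e^{z_i}$ is the density ratio, and the last step uses Eq. (1). Since $\Pr[i^*\in S]=\frac1n\sum_i\Pr_i[i\in S]$, the lemma follows. $\square$

*Proof of Theorem 3.2.* We may assume that $q\le n$, since otherwise the bound is immediate. We may also assume that the output $S$ always has size at most $s$. Draw uniform indices $i_1,\dots,i_k\in[n]$ and a standard Gaussian vector $g\in\mathbb R^n$, all independently. Run the algorithm on
$$w=x+\delta\mathbf 1+\frac g\mu,\qquad\text{where}\quad x=\sum_{j=1}^k e_{i_j},\quad\delta=\frac{\beta k}{4s},\quad\mu=\frac{2\sqrt{\ln n}}{\delta}.$$
We bound $\mathbb E[x(S)]$ from both sides.

**Upper bound** Fix $j$ and condition on all the indices except $i_j$. Then $\mu w$ equals $g+\mu e_{i_j}$ plus a fixed vector, so a linear query to $w$ can be simulated by one to $g+\mu e_{i_j}$. Applying Lemma 3.3 for each $j$ gives
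$$\mathbb E[x(S)]=\sum_{j=1}^k\Pr[i_j\in S]\le k\cdot\frac{2s+\mu^2q}{n}.\tag{2}$$

**Lower bound** The hypothesis forces $n\ge20$. By Fact 2.2 and a union bound, with probability at least $1-2/n\ge9/10$ we have $|g_i|\le2\sqrt{\ln n}$ for all $i$. On this event,
$$x_i\le w_i\le x_i+2\delta\qquad\text{for all }i.$$
So $w\ge0$ and $w(\{i_1,\dots,i_k\})\ge k$, even if some indices coincide. The input is therefore valid, and $S$ is heavy with conditional probability at least $1/3$. In that case $x(S)\ge\beta k-2\delta s=\beta k/2$. As $x(S)$ is never negative,
$$\mathbb E[x(S)]\ge\frac9{10}\cdot\frac13\cdot\frac{\beta k}2=\frac{3\beta k}{20}.\tag{3}$$

Eqs. (2) and (3) give $\mu^2q\ge3\beta n/20-2s\ge\beta n/20$. Substituting $\mu^2=64s^2\ln n/(\beta k)^2$ proves the theorem. $\square$

### 3.2. Lower Bound for Search Problem

**Theorem 3.4.** *Let $\alpha\in(0,1)$ and $1\le k\le\alpha n/20$. Suppose that on every monotone additive $f$, a randomized algorithm outputs a set $S$ with $|S|\le k$ and $f(S)\ge\alpha f(S^*)$ with probability at least $1/3$. Then it makes $\Omega(\alpha^3n/\log n)$ value queries.*

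*Proof.* Run on $f(S)=w(S)$, the algorithm solves heavy set search with $s=k$ and $\beta=\alpha$. Apply Theorem 3.2. $\square$

### 3.3. Lower Bound for Decision Problem

We now prove the main theorem.

**Theorem 3.5.** *Let $\alpha\in(0,1)$, $\mathrm{OPT}>0$ and $1\le k\le\alpha^2n/80$. Suppose that a randomized algorithm, given a monotone submodular $f$ of one of the following two types, names the type correctly with probability at least $2/3$:*

- **YES Instance:** $f(S^*)\ge\mathrm{OPT}$;
- **NO Instance:** $f(S^*)\le\alpha\,\mathrm{OPT}$.

*Then it makes $\Omega(\alpha^5n/\log n)$ value queries, with an absolute implied constant.*

*Proof.* Call the algorithm ALG, and let it make at most $q$ queries. By scaling, assume $\mathrm{OPT}=k$. Put $\beta=\alpha/2$ and $s=k/\beta$, so that $s\le\beta n/20$. For an input $w$ of heavy set search, define
$$
\begin{aligned}
f_{\rm yes}(S)&=\min\big\{w(S)+\beta|S|,\ k\big\},\\
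f_{\rm no}(S)&=\min\big\{\min\{w(S),\beta k\}+\beta|S|,\ k\big\}.
\end{aligned}
$$
Both functions are monotone submodular by Fact 2.1. The promise on $w$ makes $f_{\rm yes}$ a YES instance. For $|S|\le k$ we have $f_{\rm no}(S)\le2\beta k=\alpha k$, so $f_{\rm no}$ is a NO instance.

The two functions agree on every set that is not heavy. If $|S|>s$, both equal $k$. If $w(S)<\beta k$, the inner minimum has no effect.

To solve heavy set search, run ALG on $f_{\rm yes}$, answering each value query $S$ by means of the linear query $w(S)$. Output the first heavy set that ALG queries, or $\emptyset$ if there is none. For any seed on which no heavy set is queried, ALG receives the same answers from $f_{\rm no}$ and reaches the same verdict. So we find a heavy set with probability at least
$$\Pr[\text{ALG says YES on }f_{\rm yes}]-\Pr[\text{ALG says YES on }f_{\rm no}]\ge\frac13.$$
Theorem 3.2, with $k/s=\beta$, gives
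$$q\ge\frac{\beta^5n}{1280\ln n}=\frac{\alpha^5n}{40960\ln n}.\qquad\square$$

*Remark* 3.6 (Integer values). The hardness does not depend on real-valued answers. For $k\le\alpha^2n/320$ and a suitable OPT, the bound $\Omega(\alpha^5n/\log n)$ holds even if $f$ is promised to take values in $\{0,1,\dots,2n^2\}$. See Appendix A.

## A. Missing Proof from Section 3

*Proof of Remark 3.6.* We round the values and absorb the error in a concave function of $|S|$. This device also appears in Y. Jiang et al. (2026).

Build $f_{\rm yes}$ and $f_{\rm no}$ as in Theorem 3.5, with $\alpha/2$ in place of $\alpha$. Let $M=\lceil4n/\alpha\rceil$, and for either function $f$ define
$$\tilde f(S)=\lfloor Mf(S)\rfloor+|S|\,(2n-|S|).$$
Both terms are monotone and take integer values in $[0,n^2]$, because $Mk\le n^2$. For distinct $i,j\notin S$, consider the second difference
$$\tilde f(S\cup\{i,j\})+\tilde f(S)-\tilde f(S\cup\{i\})-\tilde f(S\cup\{j\}).$$
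The rounded term contributes at most $2$, since $f$ is submodular. The quadratic term contributes exactly $-2$. Hence $\tilde f$ is submodular.

The optimum of $\tilde f_{\rm yes}$ is at least $Mk$, and that of $\tilde f_{\rm no}$ is at most $\alpha Mk/2+2nk\le\alpha Mk$. The two functions still agree on every set that is not heavy, and each value still costs one linear query. The proof of Theorem 3.5 therefore applies with $\mathrm{OPT}=Mk$. $\square$
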